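\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
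\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Second order asymptotics of hypothesis testing for correlated quantum states with a gapped purification, and applications to entanglement spectra and classical-quantum channels with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian refinements of quantum Stein's lemma are known for product states, and for correlated states whose R\'enyi divergences satisfy an analyticity condition. We show that a spectral gap can take the place of both assumptions, in every spatial dimension. Let $\rho$ be a state of a spin system on $\ZZ^d$ that is purified by a translation-invariant gapped ground state of a short-range Hamiltonian, with a finite-dimensional environment at each site. We test $\rho$, on regions of vanishing surface-to-volume ratio, against the Gibbs states of a translation-invariant finite-range interaction at any positive temperature, or against the product of its marginals on different layers of spins. We prove a central limit theorem for the log-likelihood ratio, and hence a Gaussian second order expansion of the optimal type II error. Examples include all primitive finitely correlated states, the outputs of periodic noisy circuits of finite depth, and the toric code under i.i.d.~noise of any strength. The same method shows that, for $d\ge2$, the entanglement spectrum of a large cube in any translation-invariant pure gapped ground state is asymptotically Gaussian, and that its variance per unit surface area converges. We also find the dispersion of covariant classical-quantum channels whose noise state has a gapped purification. The limiting variances may be zero, and we obtain no rate of convergence.
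\end{abstract}

\section{Introduction}

\subsection*{Quantum hypothesis testing}

Suppose that a finite quantum system has been prepared either in a state $\rho$ (the \emph{null hypothesis}) or in a state $\sigma$ (the \emph{alternative hypothesis}). A rule for deciding between the two is an operator $0\le T\le\II$, called a \emph{test}. Its errors of type I and type II are
\[
\alpha(T):=\tr\rho(\II-T),\qquad \beta(T):=\tr\sigma T .
\]
The best trade-off between them is recorded by the hypothesis testing relative entropy
\[
D_H^\eps(\rho\|\sigma):=-\log\min\{\beta(T):\ \alpha(T)\le\eps\},\qquad 0<\eps<1 .
\]
This quantity also governs data compression, the approximation of entangled states, and the transmission of classical information over quantum channels. We study it for the correlated states of an extended many-body system.

\subsection*{Quantum Stein's lemma and its refinements}

For independent copies, the first order behaviour of $D_H^\eps$ is given by quantum Stein's lemma \cite{HP91,ON00}. Li \cite{L14} and Tomamichel and Hayashi \cite{TH13} found the next term:
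\begin{equation}\label{iid}
D_H^\eps(\rho^{\otimes n}\|\sigma^{\otimes n})=nD(\rho\|\sigma)+\sqrt{nV(\rho\|\sigma)}\,\Phi^{-1}(\eps)+O(\log n).
\end{equation}
Here $D$ is the relative entropy, $V$ is the information variance, and $\Phi$ is the standard normal distribution function.

Two methods have been used to go beyond independence. Datta, Pautrat and Rouz\'e \cite{DPR16} obtained a Gaussian second order term when $\log\tr\rho_n^{1-z}\sigma_n^z$, divided by the volume, is analytic, uniformly bounded and convergent on a fixed disc around $z=0$. They verified this for high temperature Gibbs states and for quasi-free fermions. Rouz\'e and Datta \cite{RD18} proposed to use martingale methods for relative modular operators instead. Building on Hiai, Mosonyi and Ogawa \cite{HMO07,HMO08}, they treated spin chains with the factorization property $\rho_n\le R\,\rho_{n-1}\otimes\rho_1$, and applied their bounds to channels with memory. The constant $R$ is paid once for each site, so that for $R>1$ their achievability bounds lose a term of order $n$.\footnote{Single-site quantities cannot in general give even the first order term. A stationary non-i.i.d.~Markov chain with positive transition probabilities and the product of its marginals satisfy upper and lower factorization and have $D(\rho_1\|\sigma_1)=0$, yet they can be distinguished with exponentially small errors. The converse bound in \cite[Section 6]{RD18}, as stated in the arXiv version, therefore does not hold. We do not use it.}

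Neither method applies to some very simple states. If a topological code is exposed to independent noise, its correlations stay short-ranged at every noise strength. Its entropies, however, are free energies of statistical mechanical models that have phase transitions \cite{DKLP02,FBAV24}. At the decoding threshold one expects neither analyticity nor any useful locality of $\log\rho$. The central limit theorems for sums of local observables \cite{GV89,BC15} then give no information about $\log\rho$.

The same difficulty arises for the entanglement spectrum of a gapped ground state. The conjecture of Li and Haldane \cite{LH08} suggests that this spectrum resembles that of a local Hamiltonian on the boundary of the region. One would then expect it to be Gaussian, with a variance (the \emph{capacity of entanglement} \cite{YQ10}) proportional to the area. The closest general result that we know is due to Anshu, Harrow and Soleimanifar \cite{AHS22}. They bound the width of the spectrum by the square root of the area, up to logarithmic factors, but do not determine its shape. The two-dimensional area law announced in \cite{OAI26} concerns the mean of the distribution, and we do not use it.

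\subsection*{Our contribution}

\subsubsection*{Hypothesis testing for correlated states}

We say that a state $\rho$ of a spin system on $\ZZ^d$ has a \emph{gapped purification} if it is obtained from a translation-invariant pure gapped ground state by discarding part of each site. Let $\rho_\Lambda$ be its restriction to a finite region $\Lambda$. Let $\sigma_\Lambda$ be the Gibbs state of a translation-invariant finite-range interaction, a product of marginals of $\rho_\Lambda$ on different layers of spins, or a tensor product of the two; see \eqref{alt}. Our main result, Theorem~\ref{main}, is that along any sequence of regions with vanishing surface-to-volume ratio,
\[
D_H^\eps(\rho_\Lambda\|\sigma_\Lambda)=D(\rho_\Lambda\|\sigma_\Lambda)+\sqrt{|\Lambda|\,v}\;\Phi^{-1}(\eps)+o\bigl(\sqrt{|\Lambda|}\bigr),
\qquad v=\lim\frac{V(\rho_\Lambda\|\sigma_\Lambda)}{|\Lambda|}\in[0,\infty).
\]
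The existence of the limit is part of the statement. We assume no faithfulness, factorization or analyticity, and no rate of decay of the conditional mutual information. In particular, the result holds for the noisy toric code below, at and above its threshold.

\subsubsection*{Applications to entanglement spectra and to channels}

Theorem~\ref{ent} concerns a translation-invariant pure gapped ground state in dimension $d\ge2$ and a cube $\Lambda$ of side $L$. It shows that $-\log\rho_\Lambda$, centred at the entanglement entropy and divided by $L^{(d-1)/2}$, converges in law to a possibly degenerate Gaussian. This determines, to second order, the Schmidt rank needed to approximate the ground state across the cut. Theorem~\ref{chan} gives the second order coding rate, with a matching converse, of covariant classical-quantum (c-q) channels whose noise state has a gapped purification.

\subsubsection*{The method}

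We keep the two ingredients of \cite{RD18}, factorization and martingales, in a weaker form that holds for every state. First, upper and lower factorization always hold in the mean, so removing a few spins changes the vector $(\log\rho_A)\Omega$ by a bounded amount, where $\Omega$ is the purification. Second, this change converges as $A$ grows, by a martingale convergence theorem. The gap then expresses every covariance as a sum over sites of terms controlled by such local changes. The factorization constants are thus added, and not multiplied. An approximate chain rule turns the covariance formula into the differential equation of a Gaussian characteristic function.

Several of these ideas have precedents. Martingale convergence for relative modular operators is due to Araki \cite{A77}. Our quantitative version uses the resolvent argument of Petz \cite{P86}, as refined by Carlen and Vershynina \cite{CV20}. Kitaev \cite{K06} and Hastings \cite{H06} showed how to rewrite a gapped Hamiltonian so that its terms annihilate the ground state. For functions of independent classical variables, it is known that convergence of local increments gives a central limit theorem, even at a critical point \cite{P01,C19}. The use of a covariance formula and a chain rule follows the pattern of the Malliavin--Stein method \cite{NP09}. For classical processes in one dimension, central limit theorems for the log-likelihood go back to Ibragimov \cite{I62}; see \cite{Han13} for hidden Markov chains.

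\subsection*{Layout of the paper}

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:mart} contains the estimates that hold for arbitrary states. Section~\ref{sec:gap} gives examples of gapped purifications and states the covariance formula. Finite blocklength bounds are derived in Section~\ref{sec:fin}, and the second order expansion in Section~\ref{sec:clt}. Sections~\ref{sec:ent} and~\ref{sec:chan} contain the two applications. Two proofs are deferred to the appendices.

\section{Notations and Definitions}\label{sec:not}

\subsection*{The log-likelihood ratio}

Logarithms are natural. The logarithm and the powers of a density operator are taken on its support, and are set to zero on its kernel. Let $\rho=\sum_i\lambda_i|e_i\rangle\langle e_i|$ and $\sigma=\sum_k\mu_k|f_k\rangle\langle f_k|$ be states on a finite-dimensional space, with $\supp\rho\subseteq\supp\sigma$. Their \emph{log-likelihood ratio} is the random variable $Z$ that equals $\log(\lambda_i/\mu_k)$ with probability $\lambda_i|\langle e_i,f_k\rangle|^2$. Its law is the spectral measure of $-\log\Delta_{\sigma|\rho}$ in the vector $\rho^{1/2}$, where $\Delta_{\sigma|\rho}:a\mapsto\sigma a\rho^{-1}$ is the relative modular operator. Its characteristic function is $\tr\rho^{1+it}\sigma^{-it}$, and its mean and variance are
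\[
D(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma),\qquad V(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)^2-D(\rho\|\sigma)^2 .
\]
The following bounds are essentially those of Li \cite{L14}. Appendix~\ref{app:one} gives a proof that does not need faithfulness.

\begin{lemma}\label{oneshot}
Let $a\in\RR$. There is a test with $\alpha(T)\le\PP(Z\le a)$ and $\beta(T)\le\e^{-a}$. Conversely, every test satisfies $\sqrt{\PP(Z\le a)}\le\sqrt{\alpha(T)}+\sqrt{\e^a\beta(T)}$.
\end{lemma}

\begin{corollary}\label{toDH}
Let $Z_n$ be the log-likelihood ratio of $(\rho_n,\sigma_n)$, let $D_n$ be its mean, and let $N_n\to\infty$. If $(Z_n-D_n)/\sqrt{N_n}$ converges in law to the Gaussian $\cN(0,v)$, with $v\ge0$, then for each $\eps\in(0,1)$,
\[
D_H^\eps(\rho_n\|\sigma_n)=D_n+\sqrt{N_nv}\,\Phi^{-1}(\eps)+o(\sqrt{N_n}).
\]
\end{corollary}

\begin{proof}
Put $a_n=D_n+s\sqrt{N_n}$. If $s<\sqrt v\,\Phi^{-1}(\eps)$, then $\lim\PP(Z_n\le a_n)<\eps$, so $D_H^\eps\ge a_n$ for large $n$. If $s>\sqrt v\,\Phi^{-1}(\eps)$, the limit exceeds $\eps$, and the converse bound gives $D_H^\eps\le a_n+O(1)$.
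\end{proof}

\subsection*{Spin systems and gapped states}

Each site of $\ZZ^d$ carries finitely many finite-dimensional spins, indexed by a set $\cL$ of \emph{layers}. The set of all spins is $\Gamma=\ZZ^d\times\cL$. For finite $A\subset\Gamma$, we denote by $\cH_A$ its Hilbert space, by $q_A$ the dimension of $\cH_A$, and by $\cA_A$ the algebra of operators on $\cH_A$. Elements of these algebras are called \emph{local}, and $\cA$ is the $C^*$-algebra that they generate. The translate of $a\in\cA$ by $x\in\ZZ^d$ is written $a_x$.

We use the $\ell^\infty$ distance on $\ZZ^d$, and set $Q_r=\{-r,\dots,r\}^d$ and $B_r=Q_r\times\cL$. The boundary $\partial\Lambda$ of $\Lambda\subset\ZZ^d$ consists of the sites of $\Lambda$ at distance one from its complement. A sequence of finite nonempty sets $\Lambda_n$ is a \emph{van Hove sequence} if $|\partial\Lambda_n|/|\Lambda_n|\to0$. For $a\in\cA$, let
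\[
\delta_r(a):=\min_{a'\in\cA_{B_r}}\|a-a'\|,\qquad \|a\|_k:=\|a\|+\sup_{r\ge1}r^k\delta_r(a).
\]
We call $a$ \emph{almost local} if $\|a\|_k<\infty$ for every $k$.

A \emph{short-range Hamiltonian} is a formal sum $\sum_xh_x$, where $h=h^*\in\cA$ and $\delta_r(h)$ decays exponentially in $r$. It generates a time evolution $a\mapsto a(s)$ on $\cA$ \cite{NSY19}. Given a state $\omega$ on $\cA$, we let $\cA$ act on the GNS space $\cK$ of $\omega$, with cyclic vector $\Omega$, and write $\langle X\rangle:=\langle\Omega,X\Omega\rangle$. If $\omega$ is invariant under the evolution, the GNS Hamiltonian $H$ is defined by $\e^{isH}a\Omega=a(s)\Omega$.

\begin{definition}\label{def:gap}
A \emph{gapped state} is a translation-invariant pure state $\omega$ that is invariant under the evolution of some short-range Hamiltonian, with $H\ge\gamma(\II-|\Omega\rangle\langle\Omega|)$ for some $\gamma>0$.
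\end{definition}

This is the usual notion of a locally unique gapped ground state. It includes the thermodynamic limits of nondegenerate, uniformly gapped ground states of a translation-invariant finite-range Hamiltonian on tori; see \cite{T22}. Frustration is allowed.

\subsection*{Modular Hamiltonians}

Let $\omega$ be a pure state. Call $A\subseteq\Gamma$ \emph{admissible} if $A$ or its complement $A^c$ is finite. For admissible $A$ there is a factorization $\cK=\cH_A\otimes\cH_{A^c}$. When $A$ is infinite, $\cA_A$ denotes all bounded operators on $\cH_A$, that is, the commutant of $\cA_{A^c}$. The algebras of disjoint admissible sets commute.

The reduced density operator $\rho_A$ of $\Omega$ has finite rank. We denote its support projection by $P_A$ and its entropy by $S(A)$, and we put
\[
F_A:=\log\rho_A\in\cA_A .
\]
This is a bounded self-adjoint operator. By the Schmidt decomposition, for every function $f$,
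\begin{equation}\label{flip}
f(F_A)\Omega=f(F_{A^c})\Omega .
\end{equation}
The \emph{law} of a self-adjoint operator on $\cK$ always means its spectral measure in $\Omega$.

Finally, a sequence of finite sets $A_n$ \emph{exhausts} a set $E$ if $A_n\subseteq E$ for all $n$, and every point of $E$ lies in all but finitely many $A_n$. We say that a quantity \emph{converges as $A\nearrow E$} if it converges along every exhausting sequence. The limit is then independent of the sequence.

\section{Factorization and martingale methods for arbitrary states}\label{sec:mart}

In this section $\omega$ is any pure state, and no Hamiltonian is involved. Constants denoted by $C$ may change from line to line. They never depend on the regions under consideration.

\subsection{Factorization in the mean}

We call a family of unitaries $(u_t)_{t\in\RR}$ on $\cK$ \emph{$\kappa$-regular with derivative $\zeta\in\cK$} if
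\[
\|\zeta\|\le\kappa\qquad\text{and}\qquad\|u_t\Omega-\Omega-it\zeta\|\le\kappa^2t^2\quad\text{for all }t .
\]
Such a family satisfies $\|u_t\Omega-\Omega\|\le2\kappa|t|$.

\begin{lemma}\label{factor}
Let $A'\subseteq A$ be admissible sets such that $B=A\setminus A'$ is finite, and let $Y:=F_{A^c}-F_{A'}$. Then
\begin{equation}\label{mean}
\langle\e^{Y}\rangle\le q_B\qquad\text{and}\qquad\langle\e^{-Y}\rangle\le q_B .
\end{equation}
The family $u_t=\e^{-itF_{A'}}\e^{itF_A}\in\cA_A$ is $C(1+\log q_B)$-regular, with derivative $(F_A-F_{A'})\Omega=Y\Omega$.
\end{lemma}

\begin{proof}
The two terms of $Y$ commute, and $P_{A'}\Omega=P_{A^c}\Omega=\Omega$. Hence, by \eqref{flip},
\[
\langle\e^{-Y}\rangle=\|\rho_{A'}^{1/2}\rho_{A^c}^{-1/2}\Omega\|^2=\|\rho_{A'}^{1/2}\rho_{A}^{-1/2}\Omega\|^2=\tr\bigl[P_A(\rho_{A'}\otimes\II_B)\bigr]\le q_B .
\]
Replacing the pair $A'\subseteq A$ by the pair $A^c\subseteq(A')^c$ changes $Y$ to $-Y$. This proves \eqref{mean}.

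It follows that $|Y|$ exceeds $\log q_B+y$ with probability at most $2\e^{-y}$. Therefore $\|Y^k\Omega\|\le C(1+\log q_B)^k$ for $k=1,2$. By \eqref{flip} we have $u_t\Omega=\e^{itY}\Omega$, and regularity follows from $|\e^{iy}-1-iy|\le y^2/2$.
\end{proof}

\subsection{Martingale convergence}

\begin{lemma}\label{mart}
Fix a finite set $B\subset\Gamma$, and put $\zeta_A:=(F_A-F_{A\setminus B})\Omega$. Let $B\subseteq A\subseteq A'$ be finite, and let
\[
I:=\bigl[S(A)-S(A\setminus B)\bigr]-\bigl[S(A')-S(A'\setminus B)\bigr]
\]
be the corresponding conditional mutual information. Then $I\ge0$, and for every $M>1$,
\begin{equation}\label{cmi}
\|\zeta_A-\zeta_{A'}\|\le\sqrt{2I\log M}+4\sqrt{q_B/M}.
\end{equation}
Consequently, for every set $E\subseteq\Gamma$, the vector $\zeta_A$ converges in norm as $A\nearrow E$.
\end{lemma}

\begin{proof}
Consider the bounded positive operator $\Delta_A:=\rho_{A\setminus B}\,\rho_{A^c}^{-1}$ on $\cK$. For $a\in\cA_A$ we have $\Delta_Aa\Omega=\rho_{A\setminus B}\,a\rho_A^{-1}\Omega$. Thus $\Delta_A$ preserves $\cA_A\Omega$, and acts there as a relative modular operator. Since $P_{A'}\le P_A$,
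\begin{equation}\label{petz}
\langle a\Omega,\Delta_{A'}a\Omega\rangle=\tr_{\cH_{A'}}\bigl[\rho_{A'\setminus B}\,aP_{A'}a^*\bigr]\le\tr_{\cH_A}\bigl[\rho_{A\setminus B}\,aP_Aa^*\bigr]=\langle a\Omega,\Delta_Aa\Omega\rangle .
\end{equation}
For $\lambda>0$, let $\psi_A=(\Delta_A+\lambda)^{-1}\Omega\in\cA_A\Omega$ and $g_A(\lambda)=\langle\Omega,\psi_A\rangle$. Using \eqref{petz} in the last step,
\begin{align}
\lambda\|\psi_A-\psi_{A'}\|^2&\le\langle\psi_A-\psi_{A'},(\Delta_{A'}+\lambda)(\psi_A-\psi_{A'})\rangle\notag\\
&=\langle\psi_A,(\Delta_{A'}+\lambda)\psi_A\rangle-2g_A(\lambda)+g_{A'}(\lambda)\le g_{A'}(\lambda)-g_A(\lambda).\label{res}
\end{align}

On the range of $P_{A\setminus B}P_{A^c}$, which contains $\Omega$, we have $\Delta_A=\e^{-Y}$ with $Y=F_{A^c}-F_{A\setminus B}$. Hence $\zeta_A=-(\log\Delta_A)\Omega$, and
\[
\int_0^\infty\Bigl(g_A(\lambda)-\frac1{1+\lambda}\Bigr)\dd\lambda=\langle Y\rangle=S(A\setminus B)-S(A).
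\]
The integral of the right-hand side of \eqref{res} over $(0,\infty)$ is therefore $I$, and in particular $I\ge0$. Now set
\[
f_M(y):=\int_{1/M}^M\Bigl(\frac1{y+\lambda}-\frac1{1+\lambda}\Bigr)\dd\lambda=-\log y+\log\frac{1+y/M}{1+1/(My)} .
\]
By \eqref{res} and the Cauchy--Schwarz inequality, $\|f_M(\Delta_A)\Omega-f_M(\Delta_{A'})\Omega\|\le\sqrt{2I\log M}$. By \eqref{mean} and the inequality $\log(1+y)\le\sqrt y$, we have $\|f_M(\Delta_A)\Omega-\zeta_A\|\le2\sqrt{q_B/M}$, and likewise for $A'$. This proves \eqref{cmi}.

For the last statement we may replace $B$ by $B\cap E$. On finite sets with $B\subseteq A\subseteq E$, the function $S(A)-S(A\setminus B)$ is nonincreasing in $A$ and is at least $-\log q_B$. Given $\delta>0$, choose a set $A_0$ at which it is within $\delta$ of its infimum. Every exhausting sequence eventually contains $A_0$, and then $\|\zeta_{A_n}-\zeta_{A_0}\|\le\sqrt{2\delta\log M}+4\sqrt{q_B/M}$. Taking $M$ large and then $\delta$ small shows that $(\zeta_{A_n})$ is a Cauchy sequence.
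\end{proof}

\subsection{Local derivatives}

An \emph{annihilator} is an almost local operator $j$ with $j\Omega=0$. The vector $jX\Omega=[j,X]\Omega$ will play the role of a partial derivative of $X$ at the origin. We often use the following fact: if a unitary $u$ commutes with $\cA_{B_r}$, then
\begin{equation}\label{comm}
\|[j,u]\|\le2\delta_r(j).
\end{equation}

\begin{lemma}\label{reg}
\emph{(i)} Let $(u_t)$ be $\kappa$-regular with derivative $\zeta$, and suppose that each $u_t$ commutes with $\cA_{B_r}$. Then every annihilator $j$ satisfies $\|j\zeta\|\le3\kappa\sqrt{\|j\|\,\delta_r(j)}$.

\emph{(ii)} Let $(u^1_t),\dots,(u^p_t)$ be $\kappa$-regular with derivatives $\zeta_1,\dots,\zeta_p$, and suppose that they lie in mutually commuting algebras. Then
\[
\Bigl\|u_t^1\cdots u_t^p\,\Omega-\Omega-it\sum_k\zeta_k\Bigr\|\le C_p\,(\kappa|t|)^{3/2}.
\]
\end{lemma}

\begin{proof}
(i) By \eqref{comm}, $\|ju_t\Omega\|\le2\delta_r(j)$. Hence $t\|j\zeta\|\le2\delta_r(j)+\|j\|\kappa^2t^2$ for all $t>0$, and we optimize over $t$.

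(ii) We may assume that $0<\kappa|t|\le1$, since the bound is trivial otherwise. For $k\ne l$ and $s>0$, regularity of $u^l$ and commutativity give
\[
s\|(u^k_t-\II)\zeta_l\|\le\|(u^l_s-\II)(u^k_t-\II)\Omega\|+2\kappa^2s^2\le4\kappa|t|+2\kappa^2s^2 .
\]
The choice $s=\sqrt{|t|/\kappa}$ yields $\|(u^k_t-\II)\zeta_l\|\le6\kappa\sqrt{\kappa|t|}$. Using regularity of $u^l$ once more,
\[
\|(u^k_t-\II)(u^l_t-\II)\Omega\|\le6(\kappa|t|)^{3/2}+2\kappa^2t^2 .
\]
The claim now follows from the identity
\[
u_t^1\cdots u_t^p-\II-\sum_k(u_t^k-\II)=\sum_{k<l}u_t^1\cdots u_t^{k-1}(u_t^k-\II)(u_t^l-\II).\qedhere
\]
\end{proof}

Fix a translation-invariant finite-range interaction $\Psi$, possibly zero, which acts on a set of layers $\cL_0\subseteq\cL$. For finite $\Lambda\subset\ZZ^d$, let
\[
K_\Lambda:=\sum_{\Xi\subseteq\Lambda}\Psi(\Xi)\in\cA_{\Lambda\times\cL_0}.
\]
From now on, constants may depend on $\Psi$.

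\begin{lemma}\label{loc}
Let $j$ be an annihilator, $A$ an admissible set, and $\Lambda\subset\ZZ^d$ a finite set.
\begin{enumerate}
\item[\emph{(i)}] For $r\ge1$, $\ \|jF_{A\setminus B_r}\Omega\|+\|jK_{\Lambda\setminus Q_r}\Omega\|\le C\|j\|_{8d}\,r^{-2d}$.
\item[\emph{(ii)}] $\|jF_A\Omega\|+\|jK_\Lambda\Omega\|\le C\|j\|_{8d}$.
\item[\emph{(iii)}] For every $E\subseteq\Gamma$, $jF_A\Omega$ converges in norm as $A\nearrow E$. Likewise, $jK_\Lambda\Omega$ converges as $\Lambda\nearrow\ZZ^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $R>r$, write
\[
F_{A\setminus B_r}\Omega=\sum_{l=r}^{R-1}(F_{A\setminus B_l}-F_{A\setminus B_{l+1}})\Omega+F_{A\setminus B_R}\Omega .
\]
By Lemma~\ref{factor}, the $l$-th summand is the derivative of a $Cl^d$-regular family that commutes with $\cA_{B_l}$. By Lemma~\ref{reg}(i), its image under $j$ has norm at most $C\|j\|_{8d}\,l^{-3d}$.

For large $R$, the set $A\setminus B_R$ is either empty or equal to $B_R^c$. In the first case the remainder vanishes. In the second case, Lemma~\ref{factor} for the pair $\emptyset\subseteq B_R$, together with \eqref{flip}, shows that $\exp(itF_{B_R^c})$ is $CR^d$-regular. This family commutes with $\cA_{B_R}$, so $\|jF_{B_R^c}\Omega\|\to0$ by Lemma~\ref{reg}(i). Summing over $l$ gives the bound for $F$.

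For $K$, at most $Cl^{d-1}$ nonzero terms $\Psi(\Xi)$ have $\dist(0,\Xi)=l+1$. Each of them satisfies $\|j\Psi(\Xi)\Omega\|\le2\delta_l(j)\|\Psi(\Xi)\|$, and we sum over $l\ge r$.

(ii) Use (i) with $r=1$. The vector $(F_A-F_{A\setminus B_1})\Omega$ is bounded by Lemma~\ref{factor}, and $\|K_\Lambda-K_{\Lambda\setminus Q_1}\|\le C$.

(iii) For fixed $r$, the vector $j(F_A-F_{A\setminus B_r})\Omega$ converges by Lemma~\ref{mart}, and $K_\Lambda-K_{\Lambda\setminus Q_r}$ is eventually constant. By (i), the remainders tend to zero as $r\to\infty$, uniformly in $A$ and $\Lambda$.
\end{proof}

\subsection{An approximate chain rule}

A \emph{modular sum} is an operator of the form
\[
X=K_\Lambda+\sum_{k=1}^ps_kF_{A_k},\qquad s_k\in\{-1,1\},
\]
where $\Lambda\times\cL_0,A_1,\dots,A_p$ are pairwise disjoint admissible sets. Its terms commute with one another. The number $p$ is regarded as fixed. We write
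\[
X^{(r)}:=K_{\Lambda\setminus Q_r}+\sum_ks_kF_{A_k\setminus B_r},
\]
which commutes with $\cA_{B_r}$.

\begin{lemma}\label{chain}
Let $j$ be an annihilator and $X$ a modular sum. For $0<|t|\le1$, put $r=\lceil|t|^{-1/(6d)}\rceil$ and $U=\exp(itX^{(r)})$. Then
\[
\|j\e^{itX}\Omega-it\,UjX\Omega\|\le C\|j\|_{8d}\,|t|^{5/4},\qquad|\langle U\rangle-\langle\e^{itX}\rangle|\le C|t|^{5/6}.
\]
\end{lemma}

\begin{proof}
We have $\e^{itX}=Uu_t$, where $u_t$ is the product of the unitaries
\[
u_t^0=\e^{-itK_{\Lambda\setminus Q_r}}\e^{itK_\Lambda},\qquad u_t^k=\e^{-its_kF_{A_k\setminus B_r}}\e^{its_kF_{A_k}}\quad(1\le k\le p).
\]
With $r$ held fixed, these define families in mutually commuting algebras. For $k\ge1$ they are $Cr^d$-regular by Lemma~\ref{factor}. For $k=0$, put $K'=K_{\Lambda\setminus Q_r}$ and $W=K_\Lambda-K'$. The first and second derivatives of $u_t^0$ have norms $\|W\|\le Cr^d$ and $\|[K',W]-W^2\|\le Cr^{2d}$, because $\Psi$ has finite range. So $u^0$ is $Cr^d$-regular as well. The derivatives of all these families add up to $(X-X^{(r)})\Omega$.

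Since $r^d|t|\le C|t|^{5/6}$, we get $\|u_t\Omega-\Omega\|\le C|t|^{5/6}$, which implies the second claim. Moreover, Lemma~\ref{reg}(ii) and $j\Omega=0$ give
\[
\|ju_t\Omega-it\,j(X-X^{(r)})\Omega\|\le C\|j\|\,|t|^{5/4}.
\]
By Lemma~\ref{loc}(i), $\|jX^{(r)}\Omega\|\le C\|j\|_{8d}|t|^{1/3}$. By \eqref{comm}, $\|[j,U]\|\le2\|j\|_{8d}|t|^{4/3}$. These three estimates give the first claim.
\end{proof}

\section{Correlated states with a gapped purification}\label{sec:gap}

\begin{definition}
A state $\rho$ of the spins $\ZZ^d\times\cL_{\rm obs}$ has a \emph{gapped purification} if it is the restriction of a gapped state on $\ZZ^d\times\cL$, for some finite set of layers $\cL\supseteq\cL_{\rm obs}$.
\end{definition}

\begin{example}[Noisy circuits]\label{ex:circ}
The class is closed under three operations.
\begin{itemize}
\item Discarding a layer.
\item Adding a layer in an i.i.d.~state. If $\psi$ purifies the single-site state, add $\II-|\psi\rangle\langle\psi|$ to $h$. The new gap is at least $\min(\gamma,1)$.
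\item Applying a translation-invariant unitary circuit of finite depth with local gates. The Hamiltonian is conjugated by the circuit, and remains short-range.
\end{itemize}
By Stinespring dilation, the class is therefore closed under applying the same channel at every site. After sites are grouped into unit cells, it is closed under every periodic finite-depth circuit of local channels. It contains the outputs of all such circuits on i.i.d.~inputs.
\end{example}

\begin{example}[Finitely correlated states]\label{ex:fcs}
Let $d=1$, and let $\rho$ be generated by a completely positive unital map $\cE:\cB(\cH)\otimes\cB\to\cB$ and a faithful invariant state $\varrho$ on a finite-dimensional algebra $\cB$. We call $\rho$ \emph{primitive} if the powers of the transfer map $b\mapsto\cE(\II\otimes b)$ converge to $b\mapsto\varrho(b)\II$. Composing with a trace-preserving conditional expectation, we may take $\cB$ to be a full matrix algebra. A Stinespring dilation of $\cE$ then purifies $\rho$ by a purely generated state with the same transfer map. That state is a gapped state of a finite-range Hamiltonian, by Fannes, Nachtergaele and Werner \cite{FNW92}. No lower factorization property is needed.
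\end{example}

\begin{example}[Noisy topological order]
The toric code Hamiltonian on $\ZZ^2$ is a sum of commuting projections. There is exactly one state in which they all vanish, and it is pure \cite{AFH07}. Its GNS Hamiltonian thus has integer spectrum and a one-dimensional kernel, so the state is gapped. By Example~\ref{ex:circ}, its image under any i.i.d.~noise has a gapped purification.
\end{example}

\begin{example}[Critical percolation]
Put independent uniform bits on the vertices of $\ZZ^2$. On each edge, reveal the sum modulo two of its endpoints with probability $1/2$, and an erasure symbol otherwise. The edge variables form a state of the kind in Example~\ref{ex:circ}. Up to a constant, their log-probability is $\log2$ times the number of clusters of critical bond percolation. Already in this classical case, which is covered by \cite{P01}, the log-likelihood is sensitive to a critical point.
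\end{example}

The gap enters our proofs only through the next proposition, which is proved in Appendix~\ref{app:cov}.

\begin{proposition}\label{cov}
Let $\omega$ be a gapped state. Let $G$ be the bounded operator that equals $H^{-1}$ on $\Omega^\perp$ and vanishes on $\Omega$. There are self-adjoint annihilators $b$ and $c$ such that, for every $\psi\in\cK$ and every local $a$,
\begin{equation}\label{covid}
\langle\psi,a\Omega\rangle-\langle\psi,\Omega\rangle\langle a\rangle=\sum_{x\in\ZZ^d}\langle b_xG\psi,\,c_xa\Omega\rangle .
\end{equation}
Moreover, each $b(s)$ is an annihilator, and there is an integrable function $\tilde w$ such that
\begin{equation}\label{bG}
bG\psi=\int_\RR\tilde w(s)\,\e^{isH}b(-s)\psi\dd s,\qquad\int_\RR|\tilde w(s)|\,\|b(-s)\|_{8d}\dd s<\infty .
\end{equation}
\end{proposition}

\section{Finite blocklength hypothesis testing for correlated states}\label{sec:fin}

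For the rest of the paper $\omega$ is a gapped state, and constants may depend on it. Let $\rho$ be its restriction to the layers $\cL_{\rm obs}$. Fix a partition $\cL_{\rm obs}=\cL_0\sqcup\cL_1\sqcup\dots\sqcup\cL_m$, where $m=0$ or $\cL_0=\emptyset$ is allowed. For finite nonempty $\Lambda\subset\ZZ^d$, the two hypotheses are
\begin{equation}\label{alt}
\rho_\Lambda:=\rho_{\Lambda\times\cL_{\rm obs}},\qquad
\sigma_\Lambda:=\frac{\e^{-K_\Lambda}}{\tr\e^{-K_\Lambda}}\otimes\rho_{\Lambda\times\cL_1}\otimes\dots\otimes\rho_{\Lambda\times\cL_m}.
\end{equation}
We always have $\supp\rho_\Lambda\subseteq\supp\sigma_\Lambda$. For $m=0$, the alternative is a Gibbs state, whose temperature is absorbed in $\Psi$. For $m=1$ and $\Psi=0$, the relative entropy is a constant minus a conditional entropy. For $m=2$ and $\cL_0=\emptyset$, it is a mutual information.

Consider the modular sum
\begin{equation}\label{XL}
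X_\Lambda:=K_\Lambda-\sum_{k=1}^mF_{\Lambda\times\cL_k}+F_{(\Lambda\times\cL_{\rm obs})^c}.
\end{equation}
By \eqref{flip},
\[
\tr\rho_\Lambda^{1+it}\sigma_\Lambda^{-it}=\langle\sigma_\Lambda^{-it}\rho_\Lambda^{it}\rangle=(\tr\e^{-K_\Lambda})^{it}\,\langle\e^{itX_\Lambda}\rangle .
\]
Thus, up to an additive constant, \emph{the log-likelihood ratio of $(\rho_\Lambda,\sigma_\Lambda)$ has the law of $X_\Lambda$}.

Translations are implemented on $\cK$ by unitaries that fix $\Omega$ and commute with $H$. For a modular sum $X$, let $X^x$ be its translate by $-x$, which is again a modular sum. With $b$, $c$ and $G$ as in Proposition~\ref{cov}, define
\[
\eta_x(X):=bGX^x\Omega,\qquad\xi_x(X):=cX^x\Omega .
\]
By Lemma~\ref{loc}(ii) and \eqref{bG}, these vectors are bounded uniformly in $x$ and $X$. By \eqref{flip}, both $X\Omega$ and $\e^{itX}\Omega$ have the form $a\Omega$ with $a$ local. We may therefore apply \eqref{covid} with $\psi=X\Omega$. After translating each term, we obtain
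\begin{align}
\Var X&=\sum_x\langle\eta_x(X),\xi_x(X)\rangle,\label{var}\\
\langle X\e^{itX}\rangle-\langle X\rangle\langle\e^{itX}\rangle&=\sum_x\langle\eta_x(X),\,c\,\e^{itX^x}\Omega\rangle .\label{stein}
\end{align}

\begin{lemma}\label{decay}
Let either $X=X_\Lambda$ and $\Sigma=\Lambda$, or $X=F_{\Lambda\times\cL}$ and $\Sigma=\partial\Lambda$. Then
\[
\|\eta_x(X)\|\le C\bigl(1+\dist(x,\Sigma)\bigr)^{-d-1}.
\]
In particular, $\sum_x\|\eta_x(X)\|\le C|\Sigma|$ and $\Var X\le C|\Sigma|$.
\end{lemma}

\begin{proof}
Let $r=\dist(x,\Sigma)-1$. By the uniform bound, we may assume that $r\ge1$. In the first case the cube $x+Q_r$ is disjoint from $\Lambda$. In the second case it is either disjoint from $\Lambda$ or contained in it. Hence, for each term $F_A$ of $X^x$, one of $A$ and $A^c$ is disjoint from $B_r$. The term $K_{\Lambda-x}$, if present, is also supported outside $B_r$. By \eqref{flip} and Lemma~\ref{loc}(i),
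\[
\|jX^x\Omega\|\le C\|j\|_{8d}\,r^{-2d}
\]
for every annihilator $j$. Inserting $j=b(-s)$ into \eqref{bG} proves the first claim. Finally, $(1+\dist(x,\Sigma))^{-d-1}\le\sum_{y\in\Sigma}(1+|x-y|)^{-d-1}$. Summing over $x$ and using \eqref{var} gives the other two claims.
\end{proof}

\begin{proposition}\label{finite}
Let $\rho$ have a gapped purification, and let $\sigma_\Lambda$ be as in \eqref{alt}. There is a constant $C>0$ such that, for every finite nonempty $\Lambda$ and every $\eps\in(0,1)$,
\[
-\sqrt{\frac{C|\Lambda|}{\eps}}\ \le\ D_H^\eps(\rho_\Lambda\|\sigma_\Lambda)-D(\rho_\Lambda\|\sigma_\Lambda)\ \le\ \sqrt{\frac{2C|\Lambda|}{1-\eps}}+2\log\frac4{1-\eps}.
\]
\end{proposition}

\begin{proof}
The log-likelihood ratio $Z$ has mean $D=D(\rho_\Lambda\|\sigma_\Lambda)$ and, by Lemma~\ref{decay}, variance at most $C|\Lambda|$. Chebyshev's inequality gives $\PP(Z\le a)\le\eps$ for $a=D-\sqrt{C|\Lambda|/\eps}$. It also gives $\PP(Z\le a)\ge(1+\eps)/2$ for $a=D+\sqrt{2C|\Lambda|/(1-\eps)}$. Now apply Lemma~\ref{oneshot}, and note that $\sqrt{(1+\eps)/2}-\sqrt\eps\ge(1-\eps)/4$.
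\end{proof}

\section{Second order asymptotics for correlated states}\label{sec:clt}

We can now state the main result.

\begin{theorem}\label{main}
Let $d\ge1$. Let $\rho$ have a gapped purification, let $\sigma_\Lambda$ be as in \eqref{alt}, and let $(\Lambda_n)$ be a van Hove sequence. Then the limit
\[
v:=\lim_{n\to\infty}\frac{V(\rho_{\Lambda_n}\|\sigma_{\Lambda_n})}{|\Lambda_n|}\in[0,\infty)
\]
exists and does not depend on the sequence. The log-likelihood ratios $Z_n$ satisfy
\[
\frac{Z_n-D(\rho_{\Lambda_n}\|\sigma_{\Lambda_n})}{\sqrt{|\Lambda_n|}}\longrightarrow\cN(0,v)\quad\text{in law},
\]
and for every $\eps\in(0,1)$,
\begin{equation}\label{soa}
D_H^\eps(\rho_{\Lambda_n}\|\sigma_{\Lambda_n})=D(\rho_{\Lambda_n}\|\sigma_{\Lambda_n})+\sqrt{|\Lambda_n|\,v}\;\Phi^{-1}(\eps)+o\bigl(\sqrt{|\Lambda_n|}\bigr).
\end{equation}
\end{theorem}

We deduce it from a central limit theorem for modular sums, which will be used again in Section~\ref{sec:ent}. Its hypothesis says that the local derivatives that matter lie close to a finite set.

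\begin{condition}\label{cond}
The modular sums $X_n$ and the numbers $N_n\to\infty$ satisfy $\sum_x\|\eta_x(X_n)\|=O(N_n)$ and $\Var X_n/N_n\to v$. Moreover, for every $\delta>0$ there are a finite set $\cF\subset\cK\times\cK$ and sets $\cG_n\subset\ZZ^d$, with $|\cG_n|=O(N_n)$, such that
\[
\limsup_n\frac1{N_n}\sum_{x\notin\cG_n}\|\eta_x(X_n)\|\le\delta,\qquad\max_{x\in\cG_n}\dist\bigl((\eta_x(X_n),\xi_x(X_n)),\cF\bigr)\to0 .
\]
\end{condition}

\begin{proposition}\label{clt}
Under Condition~\ref{cond}, $(X_n-\langle X_n\rangle)/\sqrt{N_n}$ converges in law to $\cN(0,v)$.
\end{proposition}

\begin{proof}
For $\eta,\xi\in\cK$, let
\[
\theta_r(\eta,\xi):=\sup_U\bigl|\langle\eta,U\xi\rangle-\langle\eta,\xi\rangle\langle U\rangle\bigr|,
\]
where $U$ ranges over the contractions that commute with $\cA_{B_r}$. This is nonincreasing in $r$, and it tends to zero. Indeed, any weak cluster point of a sequence of such contractions, with $r\to\infty$, commutes with $\cA$. It is a multiple of the identity because $\omega$ is pure.

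Write $\eta_x=\eta_x(X_n)$ and $\xi_x=\xi_x(X_n)$. On bounded sets, $\theta_r$ is Lipschitz uniformly in $r$, and $\theta_r(\eta,\xi)\le2\|\eta\|\|\xi\|$. Hence, for any sequence $r_n\to\infty$ and any $\delta>0$,
\[
\frac1{N_n}\sum_x\theta_{r_n}(\eta_x,\xi_x)\le\frac{|\cG_n|}{N_n}\Bigl(\max_\cF\theta_{r_n}+o(1)\Bigr)+C\delta+o(1),
\]
where $C$ does not depend on $\delta$. It follows that
\begin{equation}\label{theta}
\sum_x\theta_{r_n}(\eta_x,\xi_x)=o(N_n).
\end{equation}

Let $\varphi_n(t)=\langle\e^{itX_n}\rangle$. Fix $s_0>0$, and let $0<|t|\le s_0/\sqrt{N_n}$ with $n$ large. Apply Lemma~\ref{chain} to the annihilator $c$ and the modular sum $X_n^x$. It gives a unitary $U_x$ such that
\[
c\,\e^{itX_n^x}\Omega=it\,U_x\xi_x+O(|t|^{5/4}),\qquad\langle U_x\rangle=\varphi_n(t)+O(|t|^{5/6}),
\]
uniformly in $x$ and $n$. Each $U_x$ commutes with $\cA_{B_{r_n}}$, where $r_n=\lceil(\sqrt{N_n}/s_0)^{1/(6d)}\rceil\to\infty$. Using \eqref{stein}, then \eqref{theta}, and then \eqref{var}, we find
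\begin{align*}
\varphi_n'(t)-i\langle X_n\rangle\varphi_n(t)
&=-t\sum_x\langle\eta_x,U_x\xi_x\rangle+O(N_n|t|^{5/4})\\
&=-t\sum_x\langle\eta_x,\xi_x\rangle\langle U_x\rangle+o(\sqrt{N_n})\\
&=-t\,(\Var X_n)\,\varphi_n(t)+o(\sqrt{N_n}),
\end{align*}
uniformly in $t$.

The characteristic function $\phi_n$ of $(X_n-\langle X_n\rangle)/\sqrt{N_n}$ therefore satisfies $\phi_n'(s)=-vs\,\phi_n(s)+o(1)$, uniformly for $|s|\le s_0$. Integrating the derivative of $\e^{vs^2/2}\phi_n(s)$ gives $\phi_n(s)\to\e^{-vs^2/2}$. L\'evy's continuity theorem completes the proof.
\end{proof}

\subsection*{Proof of Theorem~\ref{main}}

We check Condition~\ref{cond} for $X_n=X_{\Lambda_n}$ and $N_n=|\Lambda_n|$. By \eqref{flip},
\[
X_\Lambda\Omega=\Bigl(K_\Lambda-\sum_{k=1}^mF_{\Lambda\times\cL_k}+F_{\Lambda\times\cL_{\rm obs}}\Bigr)\Omega .
\]
Apply Lemma~\ref{loc}(iii) with $E=\ZZ^d\times\cL_k$ and with $E=\ZZ^d\times\cL_{\rm obs}$. It shows that $jX_\Lambda\Omega$ converges as $\Lambda\nearrow\ZZ^d$, for every annihilator $j$. Hence $\xi_0(X_\Lambda)$ converges to a vector $\xi$. By \eqref{bG}, Lemma~\ref{loc}(ii) and dominated convergence, $\eta_0(X_\Lambda)$ converges to a vector $\eta$.

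Choose integers $R_n\to\infty$ with $R_n^d|\partial\Lambda_n|=o(|\Lambda_n|)$, and let $\cG_n=\{x:\ x+Q_{R_n}\subseteq\Lambda_n\}$. Then $|\Lambda_n\setminus\cG_n|=o(|\Lambda_n|)$. For any choice of $x_n\in\cG_n$, the sets $\Lambda_n-x_n$ exhaust $\ZZ^d$. Since $X_\Lambda^x=X_{\Lambda-x}$, it follows that
\[
\max_{x\in\cG_n}\bigl(\|\eta_x(X_n)-\eta\|+\|\xi_x(X_n)-\xi\|\bigr)\to0 .
\]
For $x\notin\Lambda_n$ we have $\dist(x,\Lambda_n)=\dist(x,\partial\Lambda_n)$. Lemma~\ref{decay} therefore gives
\[
\sum_{x\notin\cG_n}\|\eta_x(X_n)\|\le C|\Lambda_n\setminus\cG_n|+C|\partial\Lambda_n|=o(|\Lambda_n|).
\]
By \eqref{var}, $\Var X_n/|\Lambda_n|\to v:=\langle\eta,\xi\rangle$, which does not depend on the sequence. So Condition~\ref{cond} holds with $\cF=\{(\eta,\xi)\}$. The theorem follows from Proposition~\ref{clt} and Corollary~\ref{toDH}.
\qed

\medskip

For $d\ge2$, a surface correction to the relative entropy can be as large as the Gaussian term, or larger. This is why \eqref{soa} is centred at the exact finite-volume value. For finitely correlated states one recovers the form \eqref{iid}.

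\begin{corollary}
Let $\rho_n$ be the restriction to $n$ consecutive sites of a primitive finitely correlated state. Let $\sigma_n$ be the Gibbs state on these sites of a translation-invariant finite-range interaction. Then $D_\infty=\lim D(\rho_n\|\sigma_n)/n$ and $v=\lim V(\rho_n\|\sigma_n)/n$ exist, and for every $\eps\in(0,1)$,
\[
D_H^\eps(\rho_n\|\sigma_n)=nD_\infty+\sqrt{nv}\,\Phi^{-1}(\eps)+o(\sqrt n).
\]
\end{corollary}

\begin{proof}
Finitely correlated states satisfy $\rho_{k+l}\le R\,\rho_k\otimes\rho_l$, with $R$ independent of $k$ and $l$ \cite{HMO07}. Their entropies are thus additive up to an error $\log R$. The energy and the logarithm of the partition function are also additive up to a bounded error. Fekete's lemma gives $D(\rho_n\|\sigma_n)=nD_\infty+O(1)$. Now use Example~\ref{ex:fcs} and Theorem~\ref{main}.
\end{proof}

\section{Application to the entanglement spectrum}\label{sec:ent}

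We now observe all layers of the gapped state. By Lemma~\ref{decay}, the fluctuations of the modular Hamiltonian are then of surface order, so a finer normalization is needed.

Let $\Lambda_L=\{1,\dots,L\}^d$. Let $\rho_L$ be the reduced state of $\Lambda_L\times\cL$, with nonzero eigenvalues $\lambda_i$ and entropy $S_L$. The \emph{entanglement spectrum} is described by the random variable $E_L$ that equals $-\log\lambda_i$ with probability $\lambda_i$. Let $\chi_L(\eps)$ be the smallest Schmidt rank, across the boundary of the cube, of a unit vector $\psi\in\cK$ with $|\langle\psi,\Omega\rangle|^2\ge1-\eps$.

\begin{theorem}\label{ent}
Let $d\ge2$, and let $\omega$ be a gapped state in the sense of Definition~\ref{def:gap}. Then the limit $v_\partial:=\lim_{L\to\infty}L^{1-d}\Var E_L\in[0,\infty)$ exists, and
\[
\frac{E_L-S_L}{L^{(d-1)/2}}\longrightarrow\cN(0,v_\partial)\quad\text{in law}.
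\]
For every $\eps\in(0,1)$,
\[
\log\chi_L(\eps)=S_L-\sqrt{v_\partial L^{d-1}}\;\Phi^{-1}(\eps)+o\bigl(L^{(d-1)/2}\bigr).
\]
\end{theorem}

\begin{proof}
The variable $-E_L$ has the law of $X_L=F_{\Lambda_L\times\cL}$. We check Condition~\ref{cond} with $N_L=L^{d-1}$. Lemma~\ref{decay} gives $\sum_x\|\eta_x(X_L)\|=O(N_L)$.

For each of the $2d$ signed coordinate vectors $\nu$ and each $z\in\ZZ$, consider the half-space
\[
\Pi_{\nu,z}=\{y\in\ZZ^d:\ \nu\cdot y\le z\}.
\]
By Lemma~\ref{loc}, \eqref{bG} and dominated convergence, the pair $(\eta_0(F_{\Lambda\times\cL}),\xi_0(F_{\Lambda\times\cL}))$ converges as $\Lambda\nearrow\Pi_{\nu,z}$. Denote its limit by $(\eta^{\nu,z},\xi^{\nu,z})$.

Let $\cG_L(\nu,z)$ be the set of sites $x$ such that $\max_{y\in\Lambda_L}\nu\cdot(y-x)=z$, and whose $d-1$ coordinates orthogonal to $\nu$ lie in $[\sqrt L,L-\sqrt L]$. This set has $(1+o(1))N_L$ elements. For fixed $(\nu,z)$ and any choice of $x_L\in\cG_L(\nu,z)$, the cubes $\Lambda_L-x_L$ are contained in $\Pi_{\nu,z}$ and exhaust it. Therefore
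\begin{equation}\label{face}
\max_{x\in\cG_L(\nu,z)}\bigl(\|\eta_x(X_L)-\eta^{\nu,z}\|+\|\xi_x(X_L)-\xi^{\nu,z}\|\bigr)\to0 .
\end{equation}
For large $L$, these sites are at distance $|z|$ from $\partial\Lambda_L$. Lemma~\ref{decay} thus gives $\|\eta^{\nu,z}\|\le C(1+|z|)^{-d-1}$.

Fix an integer $z_0\ge1$, and let $\cG_L$ be the union of the sets $\cG_L(\nu,z)$ with $|z|\le z_0$. For large $L$ this union is disjoint. A site outside $\cG_L$ is of one of two kinds.
\begin{itemize}
\item It lies within distance $z_0$ of $\partial\Lambda_L$. Then it is within distance $z_0$ of one face, and a coordinate parallel to that face is within $\sqrt L+z_0$ of $0$ or of $L$. For fixed $z_0$ there are $O(L^{d-3/2})$ such sites.
\item It lies at distance more than $z_0$ from $\partial\Lambda_L$. By Lemma~\ref{decay}, the sum of $\|\eta_x(X_L)\|$ over these sites is at most $C|\partial\Lambda_L|\sum_{|y|>z_0}|y|^{-d-1}\le CN_L/z_0$.
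\end{itemize}
Hence
\begin{equation}\label{rest}
\limsup_L\frac1{N_L}\sum_{x\notin\cG_L}\|\eta_x(X_L)\|\le\frac C{z_0}.
\end{equation}
Insert \eqref{face} and \eqref{rest} into \eqref{var}, and let first $L$ and then $z_0$ tend to infinity. This gives
\[
\frac{\Var X_L}{N_L}\longrightarrow v_\partial=\sum_\nu\sum_{z\in\ZZ}\langle\eta^{\nu,z},\xi^{\nu,z}\rangle ,
\]
where the series converges absolutely. The same two estimates give the rest of Condition~\ref{cond}, with $z_0\ge C/\delta$ and $\cF=\{(\eta^{\nu,z},\xi^{\nu,z}):|z|\le z_0\}$. Proposition~\ref{clt} yields the central limit theorem.

Finally, $\chi_L(\eps)$ is the least number of eigenvalues of $\rho_L$ whose sum is at least $1-\eps$. It equals the ceiling of
\[
\min\{\tr T:\ 0\le T\le\II,\ \tr\rho_LT\ge1-\eps\},
\]
and this minimum is at least $1-\eps$. Writing $q$ for the dimension of the Hilbert space of the cube, we get $\log\chi_L(\eps)=\log q-D_H^\eps(\rho_L\|\II/q)+O(1)$. The log-likelihood ratio of this pair is $\log q-E_L$, so Corollary~\ref{toDH} gives the expansion.
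\end{proof}

The value $v_\partial=0$ does occur, for instance for stabilizer states, whose entanglement spectra are flat. For a product of partially entangled pairs placed on the edges of the lattice, $v_\partial>0$.

\section{Application to classical-quantum channels with memory}\label{sec:chan}

A c-q channel $\cW$ assigns a state $\cW(g)$ to each input $g$. A code of size $M$ consists of inputs $g_1,\dots,g_M$ and a POVM $\{T_1,\dots,T_M\}$. Its average success probability is $M^{-1}\sum_k\tr\cW(g_k)T_k$. Let $M^*(\cW,\eps)$ be the largest size for which this probability can be at least $1-\eps$.

We use the following bound of Wang and Renner \cite{WR12}. Let $p$ be an input distribution, and let $\tau_{XB}=\sum_gp(g)|g\rangle\langle g|\otimes\cW(g)$. Then, for $0<\eps'<\eps<1$,
\begin{equation}\label{WR}
\log M^*(\cW,\eps)\ge D_H^{\eps'}(\tau_{XB}\|\tau_X\otimes\tau_B)-\log\frac{4\eps}{(\eps-\eps')^2}.
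\end{equation}

Let $\cX$ be a finite group with a projective unitary representation $U$ on the observed Hilbert space of one site. For $g\in\cX^\Lambda$, put $U_g=\bigotimes_{x\in\Lambda}U_{g(x)}$. The \emph{covariant channel with noise state $\rho$} and its average output are
\[
\cW_\Lambda(g):=U_g\,\rho_\Lambda\,U_g^*,\qquad\bar\rho_\Lambda:=|\cX|^{-|\Lambda|}\sum_g\cW_\Lambda(g).
\]
This class contains classical channels with correlated additive noise, phase modulation of a correlated quantum signal, and dense coding with correlated entangled pairs. Since $\bar\rho_\Lambda$ commutes with every $U_g$, the divergence $D(\cW_\Lambda(g)\|\bar\rho_\Lambda)$ does not depend on $g$. The Holevo capacity is therefore $\chi^*(\cW_\Lambda)=D(\rho_\Lambda\|\bar\rho_\Lambda)$.

\begin{theorem}\label{chan}
Let $\cW_\Lambda$ be a covariant channel whose noise state $\rho$ has a gapped purification, and let $(\Lambda_n)$ be a van Hove sequence. Then $v_\cW:=\lim_nV(\rho_{\Lambda_n}\|\bar\rho_{\Lambda_n})/|\Lambda_n|\in[0,\infty)$ exists, and for every $\eps\in(0,1)$,
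\[
\log M^*(\cW_{\Lambda_n},\eps)=\chi^*(\cW_{\Lambda_n})+\sqrt{|\Lambda_n|\,v_\cW}\;\Phi^{-1}(\eps)+o\bigl(\sqrt{|\Lambda_n|}\bigr).
\]
\end{theorem}

\begin{proof}
Take $p$ uniform on $\cX^\Lambda$. The state $\tau_{XB}$ is obtained from $\rho_\Lambda$ by applying the same channel at every site. By Example~\ref{ex:circ}, it is the restriction to $\Lambda$ of a two-layer state with a gapped purification. Theorem~\ref{main} thus applies to the pair $(\tau_{XB},\tau_X\otimes\tau_B)$. Since $\tau_B=\bar\rho_\Lambda$ commutes with every $U_g$,
\[
\tr\tau_{XB}^{1+it}(\tau_X\otimes\tau_B)^{-it}=\tr\rho_\Lambda^{1+it}\bar\rho_\Lambda^{-it}.
\]
The two pairs have log-likelihood ratios with the same law. So $v_\cW$ exists, and by Corollary~\ref{toDH} both hypothesis testing relative entropies have the expansion in the statement. The lower bound on $\log M^*$ follows from \eqref{WR}, on letting first $n\to\infty$ and then $\eps'\to\eps$.

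For the upper bound, take a code of size $M$ with success probability at least $1-\eps$, and let $T=M^{-1}\sum_kU_{g_k}^*T_kU_{g_k}$. This is a test with $\tr\rho_\Lambda T\ge1-\eps$ and $\tr\bar\rho_\Lambda T=1/M$. Hence $\log M\le D_H^\eps(\rho_\Lambda\|\bar\rho_\Lambda)$.
\end{proof}

\section{Summary and discussion}

We have shown that a translation-invariant gapped purification is enough for a Gaussian second order term in quantum Stein's lemma, for the alternatives \eqref{alt}, in every dimension. The argument also identifies the limiting shape of the entanglement spectrum of a cube in a gapped state. This confirms one consequence of the Li--Haldane picture without showing that the modular Hamiltonian is local.

Three questions remain open. The first is the rate of convergence. The martingale convergence in Lemma~\ref{mart} comes with no rate, and we obtain neither a Berry--Esseen bound nor a moderate deviation principle. Inequality \eqref{cmi} indicates that such refinements depend on the decay of the conditional mutual information.

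The second concerns the geometry. We use that the regions, seen from a typical site, approach a fixed infinite set from the inside. This holds for marginals of an infinite-volume state in the bulk, and near the faces of a cube. It does not hold for states defined on a torus, or near general non-convex boundaries. For the same reason, our results do not contain those of \cite{DPR16} in which the null hypothesis is a finite-volume Gibbs state.

The third concerns the alternative. If $\sigma$ is an unrelated state with a gapped purification, Lemma~\ref{mart} controls the local increments of $\log\sigma_\Lambda$ under $\sigma$, whereas the proof needs them under $\rho$. It would be interesting to know for which such pairs the Gaussian expansion survives.

\appendix

\section{Proof of Lemma~\ref{oneshot}}\label{app:one}

The construction of the test is Li's \cite{L14}. List the nonzero eigenvalues $\lambda_i$ in increasing order. Let $\Pi_i$ be the projection onto the span of the vectors $f_k$ with $\mu_k<\e^{-a}\lambda_i$, and let $T$ be the projection onto the span of the vectors $\Pi_ie_i$. Then $\langle e_i,Te_i\rangle\ge\|\Pi_ie_i\|^2$, so $\alpha(T)\le\PP(Z\le a)$.

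The projections $\Pi_i$ increase with $i$. The Gram--Schmidt procedure thus produces an orthonormal basis of the range of $T$ that has at most one vector for each $i$, lying in the range of $\Pi_i$. Hence $\beta(T)\le\sum_i\e^{-a}\lambda_i=\e^{-a}$.

For the converse, write $\langle e_i,f_k\rangle=\langle e_i,(\II-T)f_k\rangle+\langle e_i,Tf_k\rangle$. Apply the triangle inequality in $\ell^2$, with weights $\lambda_i$, over the pairs $(i,k)$ with $\lambda_i\le\e^a\mu_k$. This gives
\[
\sqrt{\PP(Z\le a)}\le\sqrt{\tr\rho(\II-T)^2}+\sqrt{\e^a\tr\sigma T^2}\le\sqrt{\alpha(T)}+\sqrt{\e^a\beta(T)} .
\]
\qed

\section{Proof of Proposition~\ref{cov}}\label{app:cov}

\paragraph{Locality of the evolution.}
We use the Lieb--Robinson bound for exponentially decaying interactions, in the following form \cite{NSY19}. There are constants $C,\mu,u>0$ such that, for $a\in\cA_{B_r}$ and $R\ge r$,
\[
\delta_R(a(s))\le C\|a\|(1+r)^d\,\e^{\mu(u|s|-(R-r))}.
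\]
It implies that, for every almost local $a$ and every $k$,
\begin{equation}\label{LR}
\|a(s)\|_k\le C_k(1+|s|)^k\|a\|_k .
\end{equation}
Indeed, for $R\le4u|s|+2$ we use $\delta_R(a(s))\le\|a\|$. For larger $R$, we approximate $a$ in $\cA_{B_{\lfloor R/2\rfloor}}$ and apply the Lieb--Robinson bound to the approximant.

Approximating $a$ and $h_x$ on disjoint cubes of radius $\lfloor|x|/3\rfloor$ shows that $\sum_x\|[h_x,a]\|\le C\|a\|_{d+1}$. The identity
\begin{equation}\label{gen}
Ha\Omega=\sum_x[h_x,a]\Omega
\end{equation}
holds for local $a$. It extends to almost local $a$, because $H$ is closed and the local approximants of $a$ converge in $\|\cdot\|_{d+1}$.

\paragraph{Terms that annihilate the ground state.}
This step follows \cite{K06,H06}. Choose a real even Schwartz function $w$ whose Fourier transform $\hat w(E)=\int w(s)\e^{isE}\dd s$ satisfies $\hat w(0)=1$ and $\hat w(E)=0$ for $|E|\ge\gamma$. Put
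\[
\tilde h:=\int w(s)\,h(s)\dd s-\langle h\rangle\II .
\]
This operator is self-adjoint, and it is almost local by \eqref{LR}. The gap gives $\hat w(H)=|\Omega\rangle\langle\Omega|$, so $\tilde h\Omega=\hat w(H)h\Omega-\langle h\rangle\Omega=0$. For local $a$, it follows from \eqref{gen} that
\begin{equation}\label{sumh}
\sum_x\tilde h_xa\Omega=\sum_x[\tilde h_x,a]\Omega=\int w(s)\,\e^{isH}\sum_x[h_x,a(-s)]\Omega\dd s=\int w(s)\,\e^{isH}H\e^{-isH}a\Omega\dd s=Ha\Omega .
\end{equation}
The sums and integrals converge absolutely, by \eqref{LR}.

\paragraph{Factorization of the terms.}
Let $\tilde h_\pm=(|\tilde h|\pm\tilde h)/2$, and put
\[
b:=\tilde h_+^{1/2}+\tilde h_-^{1/2},\qquad c:=\tilde h_+^{1/2}-\tilde h_-^{1/2}.
\]
Then $bc=\tilde h$ and $b\Omega=c\Omega=0$. Recall that $\|y^{1/2}-z^{1/2}\|\le\|y-z\|^{1/2}$ for positive operators $y$ and $z$. Compare $\tilde h$ with a self-adjoint best approximant in $\cA_{B_r}$, and apply this inequality first to their squares and then to their positive and negative parts. This gives $\delta_r(b)+\delta_r(c)\le C\,\delta_r(\tilde h)^{1/4}$. So $b$ and $c$ are annihilators.

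Since $GHa\Omega=a\Omega-\langle a\rangle\Omega$, equation \eqref{sumh} yields
\[
\langle\psi,a\Omega\rangle-\langle\psi,\Omega\rangle\langle a\rangle=\langle G\psi,Ha\Omega\rangle=\sum_x\langle b_xG\psi,c_xa\Omega\rangle ,
\]
which is \eqref{covid}.

\paragraph{The inverse of the Hamiltonian.}
Let $\tilde w(s):=-i\operatorname{sgn}(s)\int_{|s|}^\infty w(s')\dd s'$. This function decays faster than any power of $s$. The integral $\int\tilde w(s)\e^{isE}\dd s$ equals $(1-\hat w(E))/E$ for $E\ne0$, and it vanishes at $E=0$. Hence $G\psi=\int\tilde w(s)\e^{isH}\psi\dd s$. The formula in \eqref{bG} follows from $b\,\e^{isH}=\e^{isH}b(-s)$. Finally, $b(s)\Omega=\e^{isH}b\Omega=0$, and \eqref{LR} gives both the almost locality of $b(s)$ and the integrability claimed in \eqref{bG}.
\qed

\end{document}
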